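# Multiroute Flows and Cuts: A Short Proof of Approximate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with positive edge capacities and $k\ge 2$ source–sink pairs. An $h$-route cut is a set of edges whose deletion leaves fewer than $h$ edge-disjoint paths between every pair. For pairs with a common source, Kolman and Scheideler gave an $O(h^5 2^{2h}(h+\log k)^2)$-approximation algorithm for the minimum $h$-route cut, and an approximate duality theorem with the same factor. We give a short, self-contained proof of both statements with the smaller factor $O(h2^h\log k)$. One exchange argument replaces their hierarchy of levels, restricted structures and credits. Two further arguments, which the main proof does not need, give the factor $O(h^3\log k)$ for a single source and $O(h^3\log^2 k)$ for arbitrary pairs.

## 1 Introduction

For one commodity, the maximum flow in a network equals the minimum cut [6]. For $k$ commodities in an undirected network equality fails, but the maximum total flow and the minimum multicut differ by a factor of only $O(\log k)$ [7], cf. [14].

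Multiroute flows [10] model traffic that has to survive link failures. An *elementary $h$-route flow* sends one unit along each of $h$ edge-disjoint paths from a source to its sink, so its value is $h$. An *$h$-route flow* is a non-negative combination of elementary ones that respects the capacities. An *$h$-route cut* is an edge set that meets every elementary $h$-route flow. It is natural to ask whether approximate duality holds for these flows and cuts too.

Bruhn et al. [2] showed that it does for a single source and uniform capacities. For general capacities, Chekuri and Khanna [3] treated $h=2$, and their bounds were improved in [1, 8]. Kolman and Scheideler treated $h=3$ [11], and then arbitrary $h$ with a single source [12], where they obtained the factor $O(h^5 2^{2h}(h+\log k)^2)$. They expected that the dependence on $h$ could be reduced. They also left open the case of several sources, for which they reported a bound of order $\log^h k$. For general $h$, general capacities and arbitrary pairs, Chuzhoy et al. [4] gave bicriteria algorithms, which may exceed the connectivity threshold.

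As for lower bounds, the gap for arbitrary pairs is $\Omega(\log k)$ already for $h=1$ [7]. The linear program used below can have an integrality gap of order $h$ [1].

**1.1 New results.** Our main contribution is a short proof of the theorem of [12], with a better bound. For every $h\ge1$, a deterministic polynomial-time algorithm finds a single-source $h$-route cut within a factor $O(h2^h\log k)$ of the linear programming optimum (Theorem 2.1). Approximate duality with the same factor follows (Corollary 2.1). Section 2 contains the whole proof.

Section 3 addresses the two questions left in [12]. We extend the algorithm to arbitrary pairs at the price of another factor $O(\log k)$, and we reduce the factor $2^h$ to $h^2$. All results concern undirected graphs and edge-disjoint paths.

**1.2 Comparison with previous related results.** The ball growing method [7, 14] cuts around a terminal and charges the cut to the volume of the ball. For $h=1$ the ball is then deleted, so it is never charged again. For larger $h$ it stays attached by up to $h-1$ edges, and later cuts may have to pass through it.

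Kolman and Scheideler [12] let an edge be charged repeatedly and bound the number of repetitions. This requires edge levels, a laminar family of old balls, a credit scheme, and a case analysis that repairs all three after each cut.

In our single-source proof every edge is charged at most once. Seen from outside, a later cut can pass through the ball in at most $2^{h-1}$ ways. We buy one representative for each way immediately, and all later cuts use these representatives inside the ball. We can afford this because we always serve the commodity of *largest* volume first.

Several ingredients are borrowed. The linear program is that of [1]. The initial cuts in Lemma 2.1 and the averaging over radii are as in [1, 11, 12]. Lemma 2.3 is a variant of the volume growth argument of [7]. Deleting edges inside an old ball so that a new cut need not pay there is an idea from [12, Lemma 2.3], where it is redone for each new commodity. Keeping one cut for every bipartition of a small boundary is the idea behind mimicking networks [9]. We prove what we need from all of these.

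**1.3 Preliminaries.** The input is an undirected graph $G=(V,E)$, possibly with parallel edges, with capacities $c(e)>0$ and commodities $(s_1,t_1),\dots,(s_k,t_k)$, where $s_i\ne t_i$. The vertices $s_i$ and $t_i$ are the *terminals* of commodity $i$. Asymptotic bounds assume $k\geq 2$. For a function $z$ on edges and an edge set $P$ we write $z(P)=\sum_{e\in P}z(e)$.

For $S\subseteq V$, let $\delta(S)$ be the set of edges of $G$ with exactly one end in $S$, and let $E_S$ be the set of those with at least one end in $S$. By Menger's theorem, $F\subseteq E$ is an $h$-route cut if and only if the terminals of each commodity are separated by some $S$ with $|\delta(S)\setminus F|\le h-1$.

Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths. By the previous remark, the following linear program is a relaxation of the minimum $h$-route cut problem:

$$
\begin{aligned}
\min\ \sum_{e\in E}c(e)x(e)&\\
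x(p)+x_i(p)&\ge 1 &&\forall i,\ \forall p\in\mathcal P_i\\
x_i(E)&\le h-1 &&\forall i\\
x,\ x_i&\ge 0 &&\forall i .
\end{aligned}
\tag{1.1}
$$

It is solvable in polynomial time, with shortest paths as a separation oracle. We fix an optimal solution $x,x_1,\dots,x_k$ and denote its value by $\Phi$.

## 2 Rounding Algorithm

The algorithm of this section assumes $s_1=\dots=s_k=s$. Lemmas 2.1–2.3 do not depend on this assumption.

The algorithm grows a set $F$ of deleted edges, initially empty. Each commodity is *active* until the algorithm has cut it off. While it is active, it keeps a list of possible cuts.

**2.1 Candidates.** For $B\subseteq V$ and $P\subseteq E$, the *free edges* of the pair $(B,P)$ are the edges of $\delta(B)\setminus(F\cup P)$. The pair is a *candidate* for commodity $i$ if $t_i\in B$, $s_i\notin B$, and it has at most $h-1$ free edges. Its *cost* is $c(P)$. Adding $P$ to $F$ thus cuts off commodity $i$. A candidate remains a candidate when $F$ grows.

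Each active commodity $i$ has an ordered list $L_i$ of candidates. Every entry has a fixed positive weight $w$.

INVARIANT 2.1. *For every active commodity $i$:*

*(a) For every edge $e$, the candidates $(B,P)$ in $L_i$ with $e\in P$ have total weight at most $x(e)$.*

*(b) If $(B,P)$ equals or precedes $(B',P')$ in $L_i$, then every edge of $P$ has an end in $B'$.*

LEMMA 2.1. (INITIAL LISTS) *For $F=\emptyset$, one can construct in polynomial time lists that satisfy Invariant 2.1 and have total weight at least $1/h$ each.*

*Proof.* Let $y(v)$ be the distance from $t_i$ to $v$ under the lengths $x+x_i$, truncated at $1$. Then $y(t_i)=0$ and $y(s_i)=1$. Name the ends of each edge $uv$ so that $y(u)\le y(v)$. For $r\in[0,1)$ put

$$B(r)=\{v\mid y(v)\le r\},\qquad P(r)=\{uv\in E\mid y(u)+x_i(uv)\le r<y(v)\}.$$

An edge $uv$ is free for $(B(r),P(r))$ only if $y(u)\le r<y(u)+x_i(uv)$. So the number of free edges, averaged over $r$, is at most $x_i(E)\le h-1$. The radii with $h$ or more free edges therefore have measure at most $1-1/h$. All other radii give candidates.

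The values $y(v)$ and $y(u)+x_i(uv)$ divide $[0,1)$ into $O(|V|+|E|)$ intervals on which $(B(r),P(r))$ is constant. List the candidates by increasing radius, one per interval, with the length of the interval as weight. Property (a) holds because $y(v)-y(u)-x_i(uv)\le x(uv)$. Property (b) holds because $uv\in P(r)$ implies $y(u)\le r$. $\square$

**2.2 Exchange inside a ball.** The next lemma removes a ball from all future costs.

LEMMA 2.2. (EXCHANGE) *Let $|\delta(S)\setminus F|\le h-1$. Let $\mathcal C$ be a finite family of candidates, each of cost at most $W$, for commodities with no terminal in $S$. In polynomial time one can add edges of total capacity at most $2^{h-1}W$ to $F$, and find for every $(B,P)\in\mathcal C$ a set $B'$ with $B'\setminus S=B\setminus S$, such that $(B',P\setminus E_S)$ is a candidate for the same commodity.*

*Proof.* Let $N$ consist of the ends outside $S$ of the edges in $\delta(S)\setminus F$. Then $|N|\le h-1$, and every edge of $E_S\setminus F$ has both ends in $S\cup N$. Call $B\cap N$ the *type* of $(B,P)$.

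For each type that occurs in $\mathcal C$, choose as its *leader* a candidate $(B^*,P^*)\in\mathcal C$ of this type with the fewest free edges in $E_S$. Then add the sets $P^*$ of all leaders to $F$. This costs at most $2^{h-1}W$.

For $(B,P)\in\mathcal C$ with leader $(B^*,P^*)$, put

$$B'=(B\setminus S)\cup(B^*\cap S).$$

This set agrees with $B$ outside $S$, so it still separates the terminals. It agrees with $B^*$ on $S\cup N$, because the types are equal. Let $e$ be a free edge of $(B',P\setminus E_S)$ with respect to the enlarged $F$.

- If $e\notin E_S$, both ends of $e$ lie outside $S$. So $e$ was a free edge of $(B,P)$.
- If $e\in E_S$, both ends of $e$ lie in $S\cup N$, and $e\notin P^*$. So $e$ was a free edge of $(B^*,P^*)$.

The leader had no more free edges in $E_S$ than $(B,P)$ had. Hence the number of free edges has not increased. $\square$

**2.3 One iteration.** For an active commodity $i$, define its *volume* by

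$$\mathrm{Vol}_i=\frac{\Phi}{k}+\sum_{(B,P)\in L_i}w(B,P)\,c(P).$$

Let $U_i$ be the union of the sets $P$ in $L_i$. Invariant 2.1(a) gives

$$\frac{\Phi}{k}\ \le\ \mathrm{Vol}_i\ \le\ \frac{\Phi}{k}+\sum_{e\in U_i}c(e)x(e)\ \le\ (k+1)\frac{\Phi}{k}. \tag{2.2}$$

Let $\beta=h\lceil\ln(k+1)\rceil$. Starting from the lists of Lemma 2.1, the algorithm repeats three steps while some commodity is active. Volumes always refer to the current lists.

1. **Prune.** While some active commodity $j$ has a candidate of cost greater than $\beta\,\mathrm{Vol}_j$, drop this candidate from $L_j$.
2. **Cut.** Choose an active commodity $i$ of largest volume, and set $W=\beta\,\mathrm{Vol}_i$. Let $(S,P)$ be the last candidate in $L_i$. Add $P$ to $F$, and deactivate every commodity $j$ with $t_j\in S$.
3. **Exchange.** Apply Lemma 2.2 to $S$, $W$ and all candidates of the commodities that are still active. Replace each $(B,P)$ by $(B',P\setminus E_S)$, keeping its weight and its position.

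The hypotheses of Lemma 2.2 hold in Step 3. After Step 2 we have $|\delta(S)\setminus F|\le h-1$. The set $S$ contains neither $s$ nor an active sink. Every candidate costs at most $W$, by Step 1 and the choice of $i$.

Invariant 2.1 is preserved. For (a), lists and sets $P$ only shrink. For (b), Step 3 changes the sets $B$ only inside $S$, while the edges it leaves in the sets $P$ have no end in $S$.

It remains to check that Step 2 has a candidate to choose.

LEMMA 2.3. *Pruning never empties a list.*

*Proof.* If $\Phi=0$, all candidates have cost zero by (2.2), and none is dropped. Let $\Phi>0$. Dropping a candidate of weight $w$ from $L_j$ decreases $\mathrm{Vol}_j$ by more than $w\beta\,\mathrm{Vol}_j$. So it multiplies $\mathrm{Vol}_j$ by less than $1-\beta w\le e^{-\beta w}$. No step increases $\mathrm{Vol}_j$.

If the whole list, of weight at least $1/h$, were dropped during the algorithm, $\mathrm{Vol}_j$ would shrink by a factor greater than $e^{\beta/h}\ge k+1$. This contradicts (2.2). $\square$

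**2.4 Summing it up.**

THEOREM 2.1. *For every $h\ge1$ and every single-source instance, the algorithm finds in polynomial time an $h$-route cut $F$ with*

$$c(F)\le(2^h+2)\,h\,\lceil\ln(k+1)\rceil\,\Phi .$$

*In particular, its approximation ratio is $O(h2^h\log k)$.*

*Proof.* When a commodity is deactivated, its terminals are separated by a set $S$ with $|\delta(S)\setminus F|\le h-1$. Each iteration deactivates the chosen commodity $i$. So after at most $k$ iterations $F$ is an $h$-route cut. There are $O(k(|V|+|E|))$ candidates, and only the types that occur among them are examined. The running time is therefore polynomial even when $h$ is part of the input.

An iteration that chooses $i$ adds capacity at most $(1+2^{h-1})\beta\,\mathrm{Vol}_i$ to $F$. Since $(S,P)$ is last in $L_i$, Invariant 2.1(b) gives $U_i\subseteq E_S$. Step 3 removes $E_S$ permanently from the sets $P$ of all remaining candidates. Hence the sets $U_i$ of the chosen commodities, each taken at the time of choice, are pairwise disjoint. By (2.2), the corresponding volumes sum to at most $k\cdot\Phi/k+\Phi=2\Phi$. $\square$

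The passage from (1.1) to flows is known [11]. We include a proof.

COROLLARY 2.1. *For a single-source instance, let $f$ be the maximum total value of an $h$-route flow and $C$ the minimum capacity of an $h$-route cut. Then*

$$\frac fh\ \le\ C\ \le\ O(h2^h\log k)\,f .$$

*Proof.* Let $Q$ range over the edge sets of the elementary $h$-route flows of all commodities. Then $f/h$ is the maximum of $\sum_Q\alpha_Q$ subject to $\alpha\ge0$ and $\sum_{Q\ni e}\alpha_Q\le c(e)$ for all $e$. Every $h$-route cut meets every $Q$, so $f/h\le C$. For the other inequality it suffices to prove $\Phi\le f$.

By LP duality there is $z\ge0$ with $\sum_e c(e)z(e)=f$ and $z(Q)\ge h$ for all $Q$. Fix $i$, and minimize $z_i(E)$ over all $z_i\ge0$ with $z_i(p)\ge1-z(p)$ for $p\in\mathcal P_i$. The dual program maximizes $\sum_p(1-z(p))g_p$ over all $s_i$–$t_i$ path flows $g$ with unit edge capacities. This is a minimum cost flow problem, so some set of edge-disjoint paths is optimal.

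We may omit the paths with $z(p)\ge1$. Fewer than $h$ paths remain, since any $h$ of them would form a $Q$ with $z(Q)<h$. Hence $z_i(E)\le h-1$. So $z,z_1,\dots,z_k$ is feasible for (1.1), and $\Phi\le f$. $\square$

## 3 Extensions

The proof of the theorem of [12] is complete. This section strengthens it in two independent ways. The inequalities $f/h\le C$ and $\Phi\le f$ were proved without using the common source. So each bound below relative to $\Phi$ also gives approximate duality with the same factor.

**3.1 Multiple sources.** With arbitrary pairs, a commodity may have both terminals in $S$. We therefore apply the Exchange Lemma to both sides of the cut. As Barman and Chawla [1] do for $h=2$, we charge the smaller side.

THEOREM 3.1. *For every $h\geq 1$ and arbitrary pairs, an $h$-route cut of capacity $O(h2^h\log^2k)\,\Phi$ can be found in polynomial time.*

*Proof.* We maintain a partition of $V$ into *cells*, initially $\{V\}$. We add two conditions to Invariant 2.1, both satisfied by the lists constructed in Lemma 2.1.

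(c) One cell, called the cell of $i$, contains $s_i$, $t_i$ and both ends of every edge of $U_i$.

(d) If $(B,P)$ equals or precedes $(B',P')$ in $L_i$, then every edge of $P'$ has an end outside $B$.

Step 1 and the choice of $i$ and $W$ are unchanged. For $(S,P)$ we now take a median of $L_i$. That is, the candidates up to $(S,P)$ contribute at least half of $\mathrm{Vol}_i-\Phi/k$, and so do those from $(S,P)$ onward, with $(S,P)$ counted in both groups.

Add $P$ to $F$. Split the cell $K$ of $i$ into $K\cap S$ and $K\setminus S$, and deactivate the commodities of $K$ that $S$ separates. These include $i$. Apply Lemma 2.2 with the set $S$ to the active commodities in $K\setminus S$, and with the set $V\setminus S$ to those in $K\cap S$. Update their lists as in Step 3.

The edges that remain in a modified list have both ends in the new cell of its commodity, and the sets $B$ are unchanged on that cell. So (a)–(d) are preserved. Lemma 2.3, feasibility and the running time are as before. The iteration costs at most $(1+2\cdot2^{h-1})\beta\,\mathrm{Vol}_i$.

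To sum the volumes we may assume $\Phi>0$. Give each vertex the mass

$$\mu(v)=\sum_{e\ni v}c(e)x(e)+\frac{\Phi}{k}\,\bigl|\{j\mid v\in\{s_j,t_j\}\}\bigr| ,$$

so that $\mu(V)\le4\Phi$. By (b) and (c), every edge in the set $P$ of a candidate up to the median has an end in $K\cap S$. Also $t_i\in K\cap S$. By (a),

$$\mu(K\cap S)\ \ge\ \frac\Phi k+\frac12\Bigl(\mathrm{Vol}_i-\frac\Phi k\Bigr)\ \ge\ \max\Bigl\{\frac\Phi k,\ \frac{\mathrm{Vol}_i}{2}\Bigr\}.$$

The same bound holds for $K\setminus S$, using (d) and $s_i$.

Thus $\mathrm{Vol}_i$ is at most twice the mass of the lighter part of $K$. Whenever a vertex falls into the lighter part, the mass of its cell at least halves, and this mass never drops below $\Phi/k$. So this happens at most $\log_2(4k)$ times for each vertex. The volumes of the chosen commodities therefore sum to at most $8\Phi\log_2(4k)$. $\square$

**3.2 Polynomial dependence on $h$.** Most leaders need not be bought. To show this we encode the cut values of a graph as ranks of submatrices, an idea also used by Kratsch and Wahlström [13]. The matrices appear only in the analysis. We use two known facts.

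- Let $Z$ be the adjacency matrix of a digraph, with a distinct indeterminate for each arc. Let $X$ and $Y$ be disjoint vertex sets of size $r$. The minor of $(I-Z)^{-1}=\sum_{n\ge0}Z^n$ with rows $X$ and columns $Y$ is a nonzero power series if and only if there are $r$ vertex-disjoint paths from $X$ to $Y$. (By [15, Theorem 2.5], the numerator of this minor is a signed sum of distinct monomials, one for each such path system together with a set of further disjoint cycles; cf. [16].)
- A chain of prime ideals in a polynomial ring in $n$ variables over $\mathbb Q$ has at most $n$ strict inclusions [5].

LEMMA 3.1. *Lemma 2.2 holds with $(h-1)^2$ in place of $2^{h-1}$.*

*Proof.* Define $N$, the types and the leaders as before, with respect to the initial $F$. Let $m_A$ be the initial number of free edges in $E_S$ of the leader of type $A$. Let $H=(S\cup N,\ E_S\setminus F)$, a graph that shrinks as $F$ grows. For $A\subseteq N$, let $\lambda_H(A)$ be the minimum number of edges of $H$ leaving a set $X\subseteq S\cup N$ with $X\cap N=A$. This is a minimum cut computation.

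Go through the types that occur, and add the set $P^*$ of the leader of type $A$ to $F$ only if currently $\lambda_H(A)>m_A$. After such an addition, the set $B^*\cap(S\cup N)$ shows that $\lambda_H(A)\le m_A$. So at the end this inequality holds for every type that occurs. Let $X_A$ attain $\lambda_H(A)$ in the final graph. For a candidate $(B,P)$ of type $A$, put $B'=(B\setminus S)\cup(X_A\cap S)$. The pair $(B',P\setminus E_S)$ has at most $m_A$ free edges in $E_S$ and no new free edges outside $E_S$. Hence it is a candidate.

Each addition strictly decreases some value $\lambda_H(A)$. We show that this happens at most $q^2$ times, where $q\le h-1$ is the initial size of $\delta(S)\setminus F$.

Replace every edge of the initial $H$ by two opposite arcs. Let $Z_H$ be the matrix indexed by these arcs whose entry $(a,b)$ is an indeterminate $z_{ab}$ if the edges of both arcs are still in $H$ and $a$ ends at a vertex of $S$ at which $b$ starts. All other entries are zero. Let $M_H$ be the $q\times q$ submatrix of $(I-Z_H)^{-1}$ whose rows are the arcs leaving $N$ and whose columns are the arcs entering $N$.

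Consider the block of $M_H$ given by the arcs leaving $A$ and the arcs entering $N\setminus A$. By the first fact, its rank is the maximum number of arc-disjoint paths from $A$ to $N\setminus A$ in the bidirected graph $H$. By Menger's theorem this number is $\lambda_H(A)$.

Let $J_H$ be the ideal of rational polynomials in $q^2$ variables that vanish at $M_H$. It is prime, because formal power series form an integral domain. Deleting edges from $H$ substitutes zero for some indeterminates, so $J_H$ can only grow. When $\lambda_H(A)$ decreases, a nonzero minor of $M_H$ becomes zero, so $J_H$ grows strictly. By the second fact, this happens at most $q^2$ times. $\square$

THEOREM 3.2. *For every $h\ge1$, one can find in polynomial time an $h$-route cut of capacity $O(h^3\log k)\,\Phi$ for a single source, and of capacity $O(h^3\log^2k)\,\Phi$ for arbitrary pairs. Consequently $f/h\le C\le O(h^3\log k)\,f$ for a single source, and $f/h\le C\le O(h^3\log^2k)\,f$ for arbitrary pairs.*

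*Proof.* Use Lemma 3.1 in place of Lemma 2.2 in the proofs of Theorems 2.1 and 3.1. $\square$

## 4 Conclusion

The single-source duality theorem follows from two rules: serve the commodity of largest volume first, and pay at once for the ways in which later cuts can cross its ball. The same rules, with the refinements of Section 3, give a gap of $O(h^3\log^2k)$ for arbitrary pairs in undirected graphs.

We do not know whether the dependence on $k$ can be removed for a single source, or reduced to $O(\log k)$ for arbitrary pairs. The correct power of $h$ also remains open.
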